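# A short convergence proof for the adaptive nonmonotone global Barzilai–Borwein gradient method

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Nosratipour, Solaymani Fard and Hashemi Borzabadi (Optimization, 2017) showed that the gradients generated by their adaptive nonmonotone Barzilai–Borwein method tend to zero. Their theorem assumes a continuously differentiable objective that is bounded below and has a Lipschitz gradient on an open convex set containing the initial level set. We give a simpler proof under the same assumptions. The usual summation argument for monotone descent applies to the nonmonotone method once the indices of the gradients are shifted forward by the maximal memory length. No blocks of iterations, subsequences or monotonicity of the reference values are needed, and the argument bounds the whole series of squared gradient norms. If the objective is also strongly convex, the same induction gives R-linear convergence.

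**KEYWORDS**

Unconstrained optimization; Barzilai–Borwein method; nonmonotone line search; global convergence; R-linear convergence

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

in which $f$ is continuously differentiable and only its values and gradients can be evaluated.

The gradient method of Barzilai and Borwein [1] suits large instances of (1), since its iterations are cheap and need little storage. Its steps may increase $f$. Raydan [2] therefore globalized it with the line search of Grippo et al. [3], which compares a trial value with the largest of several recent function values. Nosratipour et al. [4] let the number of these values vary with the size of the gradient. Their main theorem [4, Theorem 3.3] states that the gradients tend to zero under assumptions (H1) and (H2) of Section 3. For strongly convex functions they also obtain an R-linear rate [4, Theorem 3.5].

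The difficulty is that one accepted step need not lower either the function value or the reference value. The standard proofs therefore establish convergence along selected iterations and then extend it to the others. Grippo et al. [3] do so by an induction on limits, working backwards from the iterations that attain the maxima. Dai [5] uses maxima over blocks of iterations together with a bound on the growth of the gradient, and [4] follows this route. Azmi and Bernreuther [6] combine a growth bound with a subsequence of maximizers. The backward induction also appears in recent work on nonsmooth problems [7,8].

Two complexity analyses proceed differently. Cartis et al. [9] follow the reference indices back to the starting point to bound the work needed to find one small gradient. Ding et al. [10] construct a decreasing merit function for nonmonotone direct search.

Here we prove, under (H1) and (H2), the inequality

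$$f_k+c\sum_{i=0}^{k-1}\|g_{i+N}\|^2\le f_0,\qquad k\ge 0, \tag{2}$$

where $N$ is the maximal memory length and $c>0$ is explicit. The main theorem of [4] follows at once. We take the growth bound from Dai [5], and our induction along reference indices is the device of Cartis et al. [9]. Our contribution is the forward shift in (2), which lets that induction control every gradient. We are not aware of an earlier proof using this shift.

Section 2 recalls the method, and Section 3 contains the proofs. Section 4 compares them with earlier arguments, and Section 5 concludes.

**Notation.** We put $g=\nabla f$, $f_k=f(x_k)$ and $g_k=g(x_k)$. The Euclidean norm is $\|\cdot\|$ and the maximum norm is $\|\cdot\|_\infty$. The initial level set is $\mathcal L=\{x: f(x)\le f_0\}$.

## 2. The adaptive global Barzilai–Borwein method

Since the results concern infinite sequences, we state the method of [4] without its stopping test $\|g_k\|<\varepsilon$.

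**Algorithm 1.** Choose $x_0\in\mathbb R^n$, $\delta,\rho\in(0,1)$, $0<\lambda_{\min}\le\lambda_{\max}$ and integers $0<M_{\min}\le M_0\le M_{\max}$. Set $\lambda_0=1$. For $k=0,1,2,\dots$:

1. Set $d_k=-\lambda_kg_k$. Let $l(k)$ be an index $j$ that maximizes $f_j$ over $\max\{0,k-M_k\}\le j\le k$.
2. Set $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k$ is the first $\alpha$ among $1,\rho,\rho^2,\dots$ such that
$$f(x_k+\alpha d_k)\le f_{l(k)}+\delta\alpha g_k^Td_k. \tag{3}$$
3. With $s=x_{k+1}-x_k$, compute $\gamma=s^T(g_{k+1}-g_k)/s^Ts$, taking $\gamma=0$ if $s=0$. If $\gamma<0$, set $\lambda_{k+1}=1/\lambda_{\max}$. Otherwise set $\lambda_{k+1}=\min\{\lambda_{\max},\max\{\lambda_{\min},1/\gamma\}\}$, where $1/0=+\infty$.
4. Let $M_{k+1}$ be $M_k+1$ if $\|g_{k+1}\|_\infty\ge10^{-1}$, $M_k-1$ if $\|g_{k+1}\|_\infty<10^{-3}$, and $M_k$ otherwise. Truncate this value to $[M_{\min},M_{\max}]$.

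Apart from Step 2, we use only two properties of the algorithm. First, with $N=M_{\max}$,

$$\max\{0,k-N\}\le l(k)\le k,\qquad f_k\le f_{l(k)}. \tag{4}$$

Second, every $\lambda_k$ lies between $c_1=\min\{1,\lambda_{\min},1/\lambda_{\max}\}$ and $c_2=\max\{1,\lambda_{\max},1/\lambda_{\max}\}$, so

$$g_k^Td_k\le-c_1\|g_k\|^2,\qquad \|d_k\|\le c_2\|g_k\|. \tag{5}$$

Step 2 always terminates. If $g_k=0$, then $d_k=0$ and $\alpha=1$ is accepted. Otherwise $g_k^Td_k<0$, and (3) holds for all small $\alpha>0$ because $\delta<1$ and $f_k\le f_{l(k)}$.

## 3. Convergence analysis

We adopt the assumptions of [4].

**(H1)** The function $f$ is of class $C^1$ on $\mathbb R^n$, and $f_*=\inf f$ is finite.

**(H2)** For some $L>0$, the inequality $\|g(x)-g(y)\|\le L\|x-y\|$ holds for all $x,y$ in an open convex set containing $\mathcal L$.

Since $0\le l(k)\le k$, strong induction shows that, for any real sequence $\{u_k\}$,

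$$u_{k+1}\le u_{l(k)}\ \text{ for all }k\ge0\quad\Longrightarrow\quad u_k\le u_0\ \text{ for all }k\ge0. \tag{6}$$

We begin with two standard estimates for a single step (cf. [4,5]).

**Lemma 3.1:** *Under* (H1) *and* (H2), *the iterates of Algorithm* 1 *satisfy, for all* $k\ge0$,

$$\|g_{k+1}\|\le c_3\|g_k\|, \tag{7}$$

$$f_{k+1}\le f_{l(k)}-\beta\|g_k\|^2, \tag{8}$$

*where* $c_3=1+Lc_2$ *and* $\beta=\delta c_1\min\{1,\ \rho(1-\delta)c_1/(Lc_2^2)\}$.

***Proof*:** By (3) and (5), $f_{k+1}\le f_{l(k)}$, so (6) places all iterates in $\mathcal L$. Hence $\|g_{k+1}-g_k\|\le L\alpha_k\|d_k\|\le Lc_2\|g_k\|$, which gives (7).

If $\alpha_k=1$, then (8) follows from (3) and (5). Otherwise $g_k\ne0$ and the step $\alpha_k/\rho$ was rejected, so the function

$$\varphi(t)=f(x_k+td_k)-\delta t\,g_k^Td_k$$

satisfies $\varphi(\alpha_k/\rho)>f_{l(k)}\ge\varphi(0)$. Let $t$ minimize $\varphi$ on $[0,\alpha_k/\rho]$. Then $t<\alpha_k/\rho$, and therefore $\varphi'(t)\ge0$. The point $z=x_k+td_k$ lies in $\mathcal L$, because $f(z)\le\varphi(t)\le\varphi(0)=f_k$. By (H2) and (5),

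$$0\le\varphi'(t)=(g(z)-g_k)^Td_k+(1-\delta)g_k^Td_k\le\big(Lc_2^2\,t-(1-\delta)c_1\big)\|g_k\|^2 .$$

Thus $\alpha_k>\rho t\ge\rho(1-\delta)c_1/(Lc_2^2)$, and (8) again follows from (3) and (5). □

The next result contains the main theorem of [4].

**Theorem 3.2:** *Under* (H1) *and* (H2), *the iterates of Algorithm* 1 *satisfy*

$$\sum_{k=N}^\infty\|g_k\|^2\le\frac{f_0-f_*}{c},\qquad\text{where } c=\frac{\beta}{(N+1)c_3^{2N}}. \tag{9}$$

*In particular,* $\lim_{k\to\infty}\|g_k\|=0$.

***Proof*:** Put $u_k=f_k+c\sum_{i=0}^{k-1}\|g_{i+N}\|^2$. By (8),

$$u_{k+1}-u_{l(k)}\le-\beta\|g_k\|^2+c\sum_{i=l(k)}^{k}\|g_{i+N}\|^2 .$$

By (4), the sum has at most $N+1$ terms, and each index $i+N$ lies between $k$ and $k+N$. By (7), each term is at most $c_3^{2N}\|g_k\|^2$. Hence $u_{k+1}\le u_{l(k)}$, and (6) gives $u_k\le u_0=f_0$, which is (2). Since $f_k\ge f_*$, (9) follows. □

For the rate, suppose as in [4] that $f$ is strongly convex, so that for some $\omega>0$

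$$f(x)\ge f(y)+g(y)^T(x-y)+\frac1{2\omega}\|x-y\|^2\qquad\text{for all }x,y\in\mathbb R^n. \tag{10}$$

Then $f$ has a unique minimizer $x_*$. As in Dai's analysis [5], we show that each step contracts the error relative to the reference value. The induction (6) then completes the proof.

**Theorem 3.3:** *Under* (H1), (H2) *and* (10), *the iterates of Algorithm* 1 *satisfy, for all* $k\ge 0$,

$$\frac1{2\omega}\|x_k-x_*\|^2\le f_k-f_*\le\theta^k(f_0-f_*),\qquad\text{where }\theta=\Big(1+\frac{2\beta}{\omega c_3^2}\Big)^{-1/(N+1)}<1. \tag{11}$$

*In particular,* $x_k\to x_*$ *R-linearly.*

***Proof*:** The first inequality is (10) with $x=x_k$ and $y=x_*$. Minimizing both sides of (10) over $x$ gives $f(y)-f_*\le\frac\omega2\|g(y)\|^2$. Writing $e_k=f_k-f_*$ and using (7) and (8), we obtain

$$e_{k+1}\le\frac{\omega c_3^2}{2}\|g_k\|^2\le\frac{\omega c_3^2}{2\beta}\big(e_{l(k)}-e_{k+1}\big).$$

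Therefore $e_{k+1}\le\theta^{N+1}e_{l(k)}\le\theta^{k+1-l(k)}e_{l(k)}$. Now apply (6) to $u_k=\theta^{-k}e_k$. □

In [4, Lemma 3.4] the bound on $f_k-f_*$, $k\ge1$, is a constant multiple of $\theta^k(f_1-f_*)$. This form follows from (11) when $f_1>f_*$. When $f_1=f_*$, we have $x_k=x_*$ for all $k\ge1$, and it holds trivially.

## 4. Comparison with earlier proofs

The closest proofs are those in [4–6]. They also rest on estimates of the form (7) and (8), so the simplification lies in the passage from these estimates to $g_k\to0$. In [4, Lemma 3.2 and Theorem 3.3] and [6, Lemma 4 and Theorem 1], this passage has four stages:

1. Compare the maxima of $f$ over successive blocks of iterations, by an induction inside each block or by first proving that the reference values are monotone.
2. Select one index for each block.
3. Sum over the blocks to obtain convergence along the selected indices.
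4. Transfer the limit to all other indices by the growth bound.

Theorem 3.2 replaces these stages with the single inequality $u_{k+1}\le u_{l(k)}$. The shift is what makes this inequality hold. Without it, the decrease $\beta\|g_k\|^2$ would have to cover the earlier gradients $g_{l(k)},\dots,g_k$, which $g_k$ does not control. With it, only gradients among $g_k,\dots,g_{k+N}$ occur, and (7) controls all of them. For $N=0$ the proof is the textbook argument for monotone descent.

Two recent papers also recover a form of sufficient decrease for the max-type rule. Jia and Wang [8, Proposition 5.1] bound a step, on bounded sets and for large $k$, in terms of the decrease of the reference value over a full memory window. They first establish the monotonicity of the reference values and then estimate recursively across the window. Ding et al. [10, Section 2] take the maximum of the stored function values after giving each its own correction, and tune the corrections so that their merit function decreases. Our sequence $\{u_k\}$ contains no maximum, has a single coefficient, and is not required to decrease. The papers [6–8,10] treat nonsmooth or derivative-free settings, and we make no claim about those.

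The shorter proof loses none of the generality of [4]. It uses (H2) only for pairs of points in $\mathcal L$, which may be unbounded and nonconvex. It also applies unchanged to any reference indices satisfying (4) and any directions satisfying (5), and hence to every rule that keeps the memory length bounded.

## 5. Conclusions

Under (H1) and (H2), the method of [4] satisfies the same accumulated descent inequality as a monotone gradient method, apart from a smaller constant and a shift of the gradient indices by $N$. This proves the global convergence theorem of [4] and bounds the series of squared gradient norms. For strongly convex objectives, the same induction with geometric weights gives the R-linear rate.
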